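# The Memory Hierarchy of Bounded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded graph neural networks (GNNs) ignore multiplicities above a fixed threshold, and they are known to match modal and two-variable logics in expressive power. Their nodes take finitely many states, but the known bound on this number is a tower of exponentials in the number of layers. We ask how many states are needed when extra layers are free. We show that every bounded GNN with $L$ layers is equivalent to one that stores $\log_2 L+O(1)$ bits per node besides the input label. Our main result is that no constant suffices. In fact, every additional bit makes bounded GNNs strictly more expressive, and the loss of one bit cannot be compensated by more layers, a larger threshold, readouts, or aggregation over non-neighbours. On directed graphs, no constant number of states suffices even for basic modal logic, whichever aggregation functions are used.

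## 1 Introduction

A graph neural network (GNN) classifies the nodes of a graph by repeatedly updating a state at each node from the states around it. Which classifiers can be obtained in this way is often answered by comparison with a logic (Hella et al. 2015; Barceló et al. 2020; Kuusisto and Lutz 2026).

The comparison is exact for the *bounded GNNs* of Cuenca Grau, Feng, and Wałęga (2026), whose aggregation functions ignore multiplicities above some threshold $k$. With aggregation over neighbours (AC), they express graded modal logic ($\mathcal{GML}$). With readouts (ACR) they also express global counting, and with aggregation over non-neighbours (AC+) they express the two-variable logic with counting.

Underlying these results is the fact that a bounded GNN has a finite *spectrum*, that is, a finite set of possible node states. The bound given by Cuenca Grau et al. grows by one exponential per layer, and their translation of formulas into GNNs uses one coordinate per subformula. This leaves open whether the growth is necessary:

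> How small can the spectrum of a bounded GNN be made if we may use any number of layers? Is some constant enough for all classifiers over a given set of input labels?

There are reasons to expect a constant. Branching programs of width five evaluate all Boolean formulas (Barrington 1989), and three registers evaluate all arithmetic formulas (Ben-Or and Cleve 1992). The second construction applies directly to GNNs that count modulo a prime. Pebbling arguments (Paterson and Hewitt 1970) do not settle the matter, since they assume that intermediate results are stored separately, and algorithms can do better by superimposing them (Buhrman et al. 2014; Cook and Mertz 2024).

The lower bounds known to us do not settle it either. Loukas (2020) bounds the product of depth and width in terms of graph size. Dai et al. (2026) prove a tower-type bound on the width of max-aggregation networks whose depth is prescribed. Lempiäinen and Suomela (2017) study memory in anonymous distributed computing and show that constant memory can require non-constant time. We know of no earlier memory hierarchy for GNNs of unrestricted depth.

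**Contributions** We measure memory by the number of bits that a node stores besides its input label.

We first show that a bounded GNN with $L$ layers can be replaced by a deeper one with $\lceil\log_2(L+1)\rceil+1$ bits, keeping its architecture and threshold (Theorem 4). The spectrum thus shrinks from a tower to a linear function of $L$.

We then show that it cannot shrink to a constant. For every $c$, some $\mathcal{GML}$ formula with two propositions, counting only up to two, is not expressible by any bounded GNN with $c$ states per layer (Theorem 10). The hierarchy is strict at every level: for each $w$, some bounded AC classifier with $w+1$ bits is not equivalent to any bounded AC, ACR, or AC+ classifier with $w$ bits (Corollary 11). These results hold on undirected graphs, the setting of Cuenca Grau et al.

Finally, on directed graphs the lower bound holds for a formula of basic modal logic ($\mathcal{ML}$) and against arbitrary aggregation functions, including sum and mean (Theorem 13).

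Complete proofs are given in the appendix.

## 2 Graphs and Classifiers

We use the definitions of Cuenca Grau, Feng, and Wałęga (2026).

**Graphs** A *graph* of dimension $d$ is a finite loop-free graph $G=(V,E,\lambda)$ with labels $\lambda\colon V\to\{0,1\}^d$. Graphs are undirected except in Section 8. We write $N(v)$ for the neighbours of $v$, and $\overline N(v)=V\setminus(N(v)\cup\{v\})$ for its non-neighbours. A *classifier* accepts or rejects each pair $(G,v)$ with $v\in V$. Classifiers are *equivalent* if they accept the same pairs.

**GNN Classifiers** An AC layer replaces the vector $\lambda(v)$ of each node by
$$\mathsf{comb}\big(\lambda(v),\ \mathsf{agg}(\{\!\{\lambda(v')\}\!\}_{v'\in N(v)})\big),$$
where $\mathsf{agg}$ maps multisets of real vectors to vectors. In an ACR layer, $\mathsf{comb}$ also receives an aggregate over $V$, called the *readout*. In an AC+ layer, it instead receives an additional aggregate over $\overline N(v)$. A *GNN classifier* $\mathcal N$ is a finite sequence of layers of one of these three *architectures*, followed by a function from vectors to truth values. All functions are arbitrary and may differ between layers.

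The *$k$-capping* of a multiset lowers every multiplicity above $k\ge1$ to $k$. A classifier is *$k$-bounded* if all its aggregates depend only on the $k$-cappings of their arguments. It is *bounded* if it is $k$-bounded for some $k$, and *set-based* if it is $1$-bounded. The set $\mathsf{sp}(\mathcal N,t)$ consists of the vectors that occur after layer $t$ on some graph, with $\mathsf{sp}(\mathcal N,0)=\{0,1\}^d$.

**Logic Classifiers** Formulas of $\mathcal{GML}$ are built from propositions $p_1,\dots,p_d$ using $\neg$, $\wedge$, and modalities $\Diamond_j$. Proposition $p_i$ tests the $i$th bit of the label, and $\Diamond_j\varphi$ holds at nodes with at least $j$ neighbours satisfying $\varphi$. The logic $\mathcal{ML}$ allows only $\Diamond_1$. The *depth* of a formula is its nesting depth of modalities.

## 3 Narrow GNN Classifiers

We use two measures of memory. The first is convenient for lower bounds and the second for constructions.

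**Definition 1.** A GNN classifier $\mathcal N$ of dimension $d$ is *$c$-narrow* if $|\mathsf{sp}(\mathcal N,t)|\le c$ for every $t$. It is a *$w$-bit classifier* if, after every layer, the vector of each node lies in $\{0,1\}^{d+w}$ and begins with the input label of that node.

Every $w$-bit classifier is $2^{d+w}$-narrow. Conversely, numbering the vectors of each layer turns a $c$-narrow classifier into a $\lceil\log_2c\rceil$-bit one. Neither notion limits the number of layers or the computation inside a layer.

**Example 2.** Fix a floating-point format and a hidden dimension. All GNNs with these parameters and a given input dimension are $c$-narrow for a single $c$. If they aggregate by floating-point summation in increasing order, they are also bounded (Ahvonen et al. 2024). Theorem 10 will show that they miss some $\mathcal{GML}$ classifier, however deep they are.

Capping is not the only way to obtain finite spectra. For a prime $q$, call an AC classifier *$q$-periodic* if its aggregates depend only on multiplicities modulo $q$. For such classifiers constant memory suffices, by the method of Ben-Or and Cleve (1992) in the form used by Buhrman et al. (2014).

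**Proposition 3.** *Every $q$-periodic classifier of dimension $d$ is equivalent to a $q$-periodic classifier that is $2^dq^3$-narrow.*

A lower bound for bounded GNNs must therefore exploit the difference between capping and modular counting.

## 4 Overview and Technical Approach

Section 5 proves the upper bound. We evaluate a classifier recursively, in such a way that any two intermediate results are nested or disjoint sets of nodes. A stack of $L$ such sets needs only $L+1$ states.

For the lower bound, think of states as colours. In our hard graphs, a node sees each colour more than $k$ times unless that colour is confined to a very small part of the graph. Information therefore spreads only from parts that have been almost isolated by their colour. To isolate a part, a network must separate it from many similar parts, a few at a time, and it must store the partial results in the meantime.

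One colour can hold many partial results, so counting them is not enough. We arrange the parts in stages, and force partial results of stage $i$ to be stored simultaneously in all the parts from which stage $i-1$ has to be separated. Each stage then needs one more colour.

Section 6 carries out this argument without reference to GNNs. Sections 7 and 8 realise it in undirected and in directed graphs.

## 5 Logarithmic Memory

We start by showing that additional layers can replace almost all of the spectrum.

**Theorem 4.** *Every $k$-bounded classifier of dimension $d$ with $L\ge1$ layers is equivalent to a $k$-bounded classifier of the same architecture that is $2^{d+1}(L+1)$-narrow and uses $\lceil\log_2(L+1)\rceil+1$ bits.*

*Proof Sketch.* List all threshold tests that $L$ layers can perform, in order of depth. The outcomes at a node form a binary word. We only ever store sets of the form "nodes whose word begins with $\sigma$", together with one bit for the answer. Extending $\sigma$ by one letter requires a set of the same form of smaller depth, so at most $L$ sets are stored at once. The longest stored prefix that a node matches determines its membership in all of them. ∎

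The resulting classifier can have a non-elementary number of layers. The lower bounds below allow this too.

## 6 Colourings of Row Systems

Fix $c\ge1$ and let $J=6c^2+3c+2$. We define a finite set $P_c$ of *points*, which will later become sets of nodes. Each point $u$ has a *row*, $\mathrm{row}(u)\subseteq P_c$, listing the points to which $u$ will be connected in an exceptional way.

**Definition 5.** The points are divided into *stages* $0,\dots,c+1$. Each stage $i\le c$ has a *top level* $T_i$, which is partitioned into *groups* of $J$ points. It also has a family $H_i$ of sets of points, called *holes*.

* **Stage $0$** consists of $a_0,\dots,a_J$, with $\mathrm{row}(a_0)=\mathrm{row}(a_1)=\emptyset$ and $\mathrm{row}(a_j)=\{a_{j-1}\}$ for $j\ge2$. The top level $T_0=\{a_1,\dots,a_J\}$ is a single group, and $H_0=\{\{a_0\}\}$.

* **Stage $i$, for $1\le i\le c$.** A *column* is a pair $\kappa=(Q,\tau)\in H_{i-1}\times T_{i-1}$. Let $n_i$ be the number of columns. Each column contributes new points $\kappa^1,\dots,\kappa^{n_i+2}$. Writing $\kappa^0$ for the existing point $\tau$, we set
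$$\mathrm{row}(\kappa^h)=Q\cup\{\kappa^{h-1}\}\qquad(1\le h\le n_i+2).$$
For fixed $h\ge1$, the points $\kappa^h$ form *level* $h$, and $T_i$ is level $n_i+2$. A *bundle* is a set of columns $\{Q\}\times\Gamma$, where $\Gamma$ is a group of $T_{i-1}$. The points of one bundle on one level form a *group*. Finally, $H_i$ consists of all sets $Q\cup\{z,z'\}$, where $Q\in H_{i-1}$ and $z\ne z'$ lie on a common level of stage $i$ other than the top level.

* **Stage $c+1$** has one point with row $Q$ for each $Q\in H_c$, a point $o$ with empty row, and a point $o_\tau$ with row $\{\tau\}$ for each $\tau\in T_c$.

Fix a linear order $<$ on $P_c$ that begins with $a_0<\dots<a_J$ and lists the other points by stage, and within stages $1,\dots,c$ by level. Every point of $\mathrm{row}(u)$ then precedes $u$.

**Lemma 6.** *The following hold:*

1. *every row contains at most three points of each stage;*
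2. *if $u\notin\{a_0,a_1\}$ has stage at most $c$ and $u<u'$, then some $z<u$ belongs to exactly one of $\mathrm{row}(u)$ and $\mathrm{row}(u')$;*
3. $|P_c|\le(c+2)J^{5^c}$.

The second item will let formulas define the points one after another. We next describe what a narrow network can do.

**Definition 7.** Let $g_0,\dots,g_L\colon P_c\to\{1,\dots,c\}$ be colourings, whose indices we call *times*. An *interval* is a non-empty set of consecutive times.

A point $z$ is *exposed* at time $t$ if its colour class under $g_t$ contains no point of a higher stage and at most two points after $z$. It is exposed *in* an interval if it is exposed at some time of that interval.

A set $X\supseteq Q$ is a *quiet extension* of $Q$ in an interval $I$ if every $z\in X\setminus Q$ is unexposed in $I$ and has stage at least that of every point of $Q$.

The sequence is a *successful run* if:

* **(R1)** $g_0(o)=g_0(o_\tau)$ and $g_L(o)\ne g_L(o_\tau)$ for all $\tau\in T_c$;
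* **(R2)** whenever $t<L$, $g_t(u)=g_t(u')$, and the rows of $u$ and $u'$ are quiet extensions in $\{t\}$ of a common set, we have $g_{t+1}(u)=g_{t+1}(u')$.

The following theorem is the core of both lower bounds.

**Theorem 8.** *There is no successful run, of any length.*

*Proof Sketch.* Call a hole $\gamma$-heavy in an interval if $\gamma$ points whose rows quietly extend it keep pairwise distinct colours. Suppose that an interval exposes many top points of stage $i$ while all holes of $H_i$ are $\gamma$-heavy. We find a subinterval that exposes many top points of stage $i-1$ while all holes of $H_{i-1}$ are $(\gamma+1)$-heavy.

To do so, we descend through the levels of stage $i$, shrinking the interval. At each level, either an initial segment of the interval is as required, or one more column is forced to hold a partial result. There are more levels than columns, so the first case must occur. After $c$ stages we have $c+1$ points with distinct colours. ∎

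## 7 Bounded Aggregation on Undirected Graphs

We now turn points into sets of nodes. A graph of dimension $2$ *$j$-realises* $P_c$ if its nodes are partitioned into non-empty sets $V_u$, for $u\in P_c$, such that:

* nodes of $V_{a_0}$ have label $(1,0)$, nodes of $V_{a_1}$ have label $(0,1)$, and all other nodes have label $(0,0)$;
* a node of $V_u$ has at least $j$ neighbours in $V_z$ exactly when $z\notin\mathrm{row}(u)$.

**Lemma 9.** *There is a formula $\varphi_{c,j}$ of depth at most $|P_c|$, with $\Diamond_j$ as its only modality, that holds on $V_o$ and fails on every $V_{o_\tau}$ in each graph that $j$-realises $P_c$.*

Membership in a row is a directed relation, whereas an undirected edge carries information both ways. Capping lets us block one direction. If $z\in\mathrm{row}(u)$, we give each node of $V_u$ exactly one neighbour in $V_z$. We make $V_u$ so much larger than $V_z$ that each node of $V_z$ still has more than $k$ neighbours in $V_u$.

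Formally, list the points as $z_1<\dots<z_n$, let $m=4k$, and let $V_{z_i}=\{z_i\}\times\{0,\dots,m^i-1\}$. The graph $G_{c,k}$ has these nodes, labelled as above. For $i\ge i'$, nodes $(z_i,x)$ and $(z_{i'},x')$ are adjacent if either

* $z_{i'}\in\mathrm{row}(z_i)$ and $x\equiv x'\pmod{m^{i'}}$, or
* $z_{i'}\notin\mathrm{row}(z_i)$ and $x+x'$ is odd.

**Theorem 10.** *No $c$-narrow $k$-bounded classifier, of any architecture, agrees with $\varphi_{c,2}$ on all nodes of $G_{c,k}$. Hence the $\mathcal{GML}$ formula $\varphi_{c,2}$ is not equivalent to any $c$-narrow bounded classifier.*

*Proof Sketch.* The graph $2$-realises $P_c$. All nodes of $V_u$ receive the same vector, so each layer colours $P_c$. After capping, readouts and non-neighbour aggregates are the same at all nodes. A node of $V_u$ sees a colour fewer than $k$ times only if the whole colour class lies in $\mathrm{row}(u)$. This gives (R2), and agreement with $\varphi_{c,2}$ would give (R1). ∎

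One extra bit is enough to form a conjunction of two classifiers or to apply a modality. If that bit could always be removed, a fixed number of bits would suffice for all of $\mathcal{GML}$. This gives the hierarchy.

**Corollary 11.** *For every $w\ge0$, there is a bounded $(w+1)$-bit AC classifier of dimension $2$ that is not equivalent to any bounded $w$-bit AC, ACR, or AC+ classifier.*

Combining Theorems 4 and 10, we can also bound the memory in terms of depth.

**Corollary 12.** *Let $w(L)$ be the least $w$ such that every bounded classifier with at most $L$ layers is equivalent to a bounded $w$-bit classifier. Then*
$$\log_2\log_2\log_2L-O(1)\ \le\ w(L)\ \le\ \log_2L+O(1).$$

## 8 Arbitrary Aggregation on Directed Graphs

Finally, we consider directed graphs, as is usual in modal logic (Kuusisto and Lutz 2026). Here $N(v)$ is the set of out-neighbours of $v$, and all other definitions are unchanged. Rows can now be represented by missing edges, so the hard formula needs no counting. We can also drop the assumption that aggregation is bounded.

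**Theorem 13.** *Over directed graphs, the $\mathcal{ML}$ formula $\varphi_{c,1}$ is not equivalent to any $c$-narrow GNN classifier, whatever its architecture and aggregation functions.*

*Proof Sketch.* We take the disjoint union of many realisations of $P_c$, with different sizes of the sets $V_u$. On this fixed graph, each layer is a finite-valued function of a node's colour and the colour counts of its neighbours. The theorem of Graham and Rothschild (1971) provides a component in which only the order of first occurrence of the colours matters, when points are scanned from last to first. This implies (R2). ∎

Using Ramsey theory to reduce numerical information to order information is a familiar idea in distributed computing (Naor and Stockmeyer 1995). As before, the lower bound yields a hierarchy.

**Corollary 14.** *Over directed graphs, fix an architecture and consider either its set-based, its bounded, or all of its classifiers. In each of these nine families, and for every $w\ge0$, $(w+1)$-bit classifiers are strictly more expressive than $w$-bit classifiers.*

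## 9 Conclusion and Future Work

Additional layers reduce the spectrum of a bounded GNN from a tower to a linear function of its original depth. They do not reduce it to a constant, and each bit of memory adds expressive power. The correspondence between bounded GNNs and counting logics therefore requires unboundedly many states, even for two input propositions.

Two questions remain open. First, the bounds in Corollary 12 are far apart, and we do not know the growth rate of $w(L)$. Second, our undirected construction needs a formula that distinguishes one neighbour from two, and a network that caps multiplicities. We do not know whether, on undirected graphs, constant memory suffices for $\mathcal{ML}$, or for $\mathcal{GML}$ when aggregation is unbounded.

# Technical Appendix

## Proof Details for Section 3

**Proof of Proposition 3.** Give each node three registers $R_1,R_2,R_3$ over $\mathbb F_q$, in addition to its input label. Call an $\mathbb F_q$-valued function $f$ of pairs $(G,v)$ *clean* if, for each register and each $\alpha\in\mathbb F_q$, some sequence of $q$-periodic layers adds $\alpha f$ to that register and restores the other two, whatever their initial contents.

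Constants and input bits are clean, and so are sums of clean functions. Let $f$ and $f'$ be clean. The sequence
$$R_1\mathrel{+}=\alpha R_2R_3;\quad R_2\mathrel{+}=f;\quad R_1\mathrel{-}=\alpha R_2R_3;\quad R_3\mathrel{+}=f';$$
$$R_1\mathrel{+}=\alpha R_2R_3;\quad R_2\mathrel{-}=f;\quad R_1\mathrel{-}=\alpha R_2R_3;\quad R_3\mathrel{-}=f'$$
adds $\alpha ff'$ to $R_1$. Writing $\Sigma$ for summation over neighbours in $\mathbb F_q$, the sequence
$$R_1\mathrel{-}=\Sigma R_2;\quad R_2\mathrel{+}=\alpha f;\quad R_1\mathrel{+}=\Sigma R_2;\quad R_2\mathrel{-}=\alpha f$$
adds $\alpha\Sigma f$ to $R_1$. By symmetry of the registers, $ff'$ and $\Sigma f$ are clean.

Let $\mathcal N$ be $q$-periodic. By induction on $t$, the set $\mathsf{sp}(\mathcal N,t)$ is finite and the indicator of each of its vectors is clean. Indeed, an indicator for layer $t+1$ is a function of the indicators for layer $t$ and their neighbour sums, and every function of finitely many arguments over $\mathbb F_q$ is a polynomial. Hence the indicator of acceptance is clean. We start with zero registers, add this indicator to $R_1$, and accept if $R_1=1$. ∎

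## Proof Details for Section 5

The *ranges* of a node $v$ are the sets over which the architecture aggregates: $N(v)$, together with $V$ for ACR or $\overline N(v)$ for AC+. When vectors come from a finite set, a $k$-bounded aggregation function can return all capped multiplicities. So any update that depends only on a node's vector and the capped multisets of its ranges is a $k$-bounded layer.

**Proof of Theorem 4.** Let $\mathcal N$ be the given classifier. We define node properties $\theta_1,\theta_2,\dots$ and numbers $d=d_0<d_1<\dots<d_L$. For a binary word $\sigma$, let $[\sigma]$ be the property that the truth values of $\theta_1,\dots,\theta_{|\sigma|}$ spell $\sigma$. The properties $\theta_1,\dots,\theta_d$ are the input bits. For $i\ge1$, the properties $\theta_j$ with $d_{i-1}<j\le d_i$ list all statements

> at least $a$ nodes in range $R$ satisfy $[\sigma']$,

where $1\le a\le k$, $R$ is a range, and $|\sigma'|=d_{i-1}$.

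Since $\mathcal N$ is $k$-bounded, induction on $i$ shows that the first $d_i$ truth values at a node determine its vector after layer $i$. Hence $\mathcal N$ is the disjunction of the properties $[\sigma]$ over some set $A\subseteq\{0,1\}^{d_L}$.

Give each node Boolean registers $X_1,\dots,X_L,Z$, initially zero. For $1\le i\le L$ and $|\sigma|=d_i$, we define a sequence of layers $\mathrm{Load}(i,\sigma)$. When started with $X_1,\dots,X_i$ zero everywhere, its only net effect is to store $[\sigma]$ in $X_i$. It first sets $X_i$ to $[\sigma_1\cdots\sigma_d]$, using the input label. Then it does the following for $j=d+1,\dots,d_i$.

1. The property $\theta_j$ counts nodes satisfying some $[\sigma']$, where $|\sigma'|=d_{i'}$ and $i'<i$. If $i'\ge1$, run $\mathrm{Load}(i',\sigma')$.
2. In one layer, evaluate $\theta_j$ from $X_{i'}$, or from the input labels if $i'=0$. Set $X_i$ to zero at nodes where the result differs from $\sigma_j$. If $i'\ge1$, also clear $X_{i'}$.

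After iteration $j$, register $X_i$ holds $[\sigma_1\cdots\sigma_j]$, so the procedure is correct. For each $\sigma\in A$, the new classifier runs $\mathrm{Load}(L,\sigma)$, sets $Z$ to $Z\vee X_L$, and clears $X_L$. It accepts if $Z=1$ at the end, and is thus equivalent to $\mathcal N$.

Fix a layer of this classifier. After it, each $X_i$ is either cleared or holds $[\sigma^{(i)}]$, for a word $\sigma^{(i)}$ that does not depend on the graph. Consider a node at which some $X_i$ equals $1$, and take the longest corresponding word. The registers equal to $1$ at this node are exactly those whose words are prefixes of that word. So the tuple $(X_1,\dots,X_L)$ has at most $L+1$ possible values after this layer, including the zero tuple.

We store the number of this value in place of the tuple. Decoding can be absorbed into the functions of the next layer, which remain $k$-bounded. Together with $Z$ and the input label, this gives both bounds. ∎

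## Proof Details for Section 6

**Proof of Lemma 6.** A hole in $H_i$ consists of $a_0$ and two points from each of the stages $1,\dots,i$. It contains no point of a top level. Every row has at most one element or is a hole with at most one additional point. This proves item 1.

For item 2, all points of $\mathrm{row}(u)$ precede $u$, so we may assume $\mathrm{row}(u)\subseteq\mathrm{row}(u')$. There are three cases.

* Let $u=a_j$ with $j\ge2$. The only later points with $a_{j-1}$ in their rows lie on level $1$ of stage $1$. Hence $a_0\in\mathrm{row}(u')\setminus\mathrm{row}(u)$.
* Let $u=(Q,\tau)^1$. The only later points with $\tau$ in their rows have the form $(Q',\tau)^1$ with $Q'\ne Q$. Since $|Q'|=|Q|$, this contradicts $\mathrm{row}(u)\subseteq\mathrm{row}(u')$.
* Let $u=\kappa^h$ with $h\ge2$. Outside $\mathrm{row}(u)$, the point $\kappa^{h-1}$ occurs in a row only as part of a hole. So $\mathrm{row}(u')$ contains a second point $z$ of the same stage and level as $\kappa^{h-1}$. We have $z<u$ and $z\notin\mathrm{row}(u)$.

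For item 3, we have $n_1=J$ and $|T_i|=n_i$ for $i\ge1$. Moreover,
$$|H_i|=|H_{i-1}|\,(n_i+1)\binom{n_i}{2}\le n_i^4.$$
Hence $n_{i+1}\le n_i^5$, and so $n_i\le J^{5^{i-1}}$. Stage $0$ has $J+1$ points, stage $i$ has $n_i(n_i+2)\le n_i^5$ points for $1\le i\le c$, and the last stage has $|H_c|+n_c+1\le n_c^5$ points. Each of these $c+2$ numbers is at most $J^{5^c}$. ∎

For the proof of Theorem 8, assume that $g_0,\dots,g_L$ is a successful run. We use three notions.

**Persistence** Suppose that the rows of $u$ and $u'$ are quiet extensions of a common set in $[s,t]$. If $u$ and $u'$ have the same colour at some time of $[s,t]$, then by (R2) they have the same colour from that time up to time $\min(t+1,L)$.

**Covering** For $K\ge1$, an interval *$K$-covers* a level if at least $K$ points of each group of that level are exposed in it. At most $3c$ points are exposed at any one time, since only the last three points of a colour class can be. This gives the following fact.

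> (∗) Let $I$ be the shortest initial segment, or the shortest final segment, of a given interval that $K$-covers a level. Then some group of that level has fewer than $K+3c$ points exposed in $I$.

Indeed, after removing the last (respectively, first) time from $I$, some group has fewer than $K$ exposed points.

**Heaviness** A set $Q$ is *$\gamma$-heavy* in $I$ if there are $\gamma$ points whose rows are quiet extensions of $Q$ in $I$ and whose colours are pairwise distinct at every time of $I$. Heaviness passes to subintervals. Since being a quiet extension is transitive, we also have the following.

> (∗∗) If a quiet extension of $Q$ in $I$ is $\gamma$-heavy in $I$, then so is $Q$.

We first show that exposing points in many columns of a bundle requires exposing many top points of the previous stage. A column $\kappa$ of stage $i$ is *touched* in $I$ if one of $\kappa^0,\dots,\kappa^{n_i+2}$ is exposed in $I$.

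**Lemma 15.** *Let $\{Q\}\times\Gamma$ be a bundle and let $I$ be an interval. If $x$ points of $\Gamma$ are exposed in $I$, then at most $x+3c$ columns of the bundle are touched in $I$.*

*Proof.* Let the bundle belong to stage $i$. Exactly $x$ of its columns have $\kappa^0$ exposed in $I$. From each other touched column, choose the point $\kappa^h$ exposed in $I$ with the least $h$. Then $h\ge1$ and $\kappa^{h-1}$ is unexposed in $I$. This point has stage at least $i-1$, and the points of $Q$ have stage at most $i-1$. So $\mathrm{row}(\kappa^h)$ is a quiet extension of $Q$ in $I$.

Suppose that four chosen points have the same colour at the first time of $I$. By persistence, they share a colour throughout $I$. The first of them in the order $<$ is then never exposed in $I$, contrary to its choice. Hence at most $3c$ points were chosen. ∎

The next lemma is the source of additional colours.

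**Lemma 16.** *Let $u=\kappa^h$ have stage $i$, where $h\ge2$, and let $u$ be exposed at time $t$. Let $I=[s,t-1]$ be an interval in which all holes of $H_i$ are $\gamma$-heavy. If some point $z\ne\kappa^{h-1}$ on level $h-1$ of stage $i$ is unexposed in $I$, then $\mathrm{row}(u)$ is $(\gamma+1)$-heavy in $I$.*

*Proof.* The set $\mathrm{row}(u)\cup\{z\}$ belongs to $H_i$ and is a quiet extension of $\mathrm{row}(u)$ in $I$. Let $u_1,\dots,u_\gamma$ witness that it is $\gamma$-heavy. The rows of $u,u_1,\dots,u_\gamma$ are all quiet extensions of $\mathrm{row}(u)$ in $I$.

Each $\mathrm{row}(u_j)$ contains two points of stage $i$, so $u_j$ has stage greater than $i$. As $u$ is exposed at time $t$, we have $g_t(u)\ne g_t(u_j)$. By persistence, $u$ and $u_j$ have different colours at every time of $I$. Thus $u,u_1,\dots,u_\gamma$ witness the claim. ∎

We can now pass from one stage to the previous one. Let $K_i=6ci+1$, so that $K_i=K_{i-1}+6c$ and $J=K_c+3c+1$.

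**Lemma 17.** *Let $1\le i\le c$. Suppose that an interval $W$ $K_i$-covers $T_i$, and that all holes of $H_i$ are $\gamma$-heavy in $W$. Then $W$ has a subinterval that $K_{i-1}$-covers $T_{i-1}$ and in which all holes of $H_{i-1}$ are $(\gamma+1)$-heavy.*

*Proof.* Suppose that there is no such subinterval. For $h=n_i+2,\dots,1$, we construct an interval $W_h\subseteq W$ and a set $A_h$ of $n_i+2-h$ columns of stage $i$ such that:

* (a) $W_h$ $K_i$-covers level $h$;
* (b) every column in $A_h$ has a point of stage $i$ whose row is $(\gamma+1)$-heavy in $W_h$.

This is a contradiction, because $A_1$ would contain $n_i+1$ of the $n_i$ columns. We start with $W_{n_i+2}=W$ and $A_{n_i+2}=\emptyset$. Let $h\ge2$, assume that $W_h$ and $A_h$ have been constructed, and let $s$ be the first time of $W_h$.

*Choosing a bundle.* By (a), at least $K_i$ columns of every bundle are touched in $W_h$. By Lemma 15, $W_h$ therefore $(K_i-3c)$-covers $T_{i-1}$. Let $I$ be the shortest initial segment of $W_h$ that $K_{i-1}$-covers $T_{i-1}$. By (∗), some group $\Gamma$ of $T_{i-1}$ has fewer than $K_{i-1}+3c$ points exposed in $I$. By our supposition, some $Q\in H_{i-1}$ is not $(\gamma+1)$-heavy in $I$.

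*Choosing a column.* By Lemma 15, fewer than $K_{i-1}+6c=K_i$ columns of $\{Q\}\times\Gamma$ are touched in $I$. By (a), this bundle therefore has a column $\kappa$ that is not touched in $I$, but whose point $u=\kappa^h$ is exposed at some time $t\in W_h$. Since $t\notin I$, we have $I\subseteq[s,t-1]$.

The rows of $\kappa^1,\dots,\kappa^{n_i+2}$ are all quiet extensions of $Q$ in $I$. By (∗∗), none of them is $(\gamma+1)$-heavy in $I$. This has two consequences. First, $\kappa\notin A_h$, by (b). Second, $\mathrm{row}(u)$ is not $(\gamma+1)$-heavy in $[s,t-1]$. By Lemma 16, every point of level $h-1$ other than $\kappa^{h-1}$ is therefore exposed in $[s,t-1]$.

*Shrinking the interval.* Since $J-1\ge K_i$, the interval $[s,t-1]$ $K_i$-covers level $h-1$. Let $W_{h-1}$ be its shortest final segment that does so. By (∗), some group of level $h-1$ has at most $K_i+3c-1\le J-2$ points exposed in $W_{h-1}$. So some point $z\ne\kappa^{h-1}$ of this level is unexposed in $W_{h-1}$. As $W_{h-1}$ ends at time $t-1$, Lemma 16 shows that $\mathrm{row}(u)$ is $(\gamma+1)$-heavy in $W_{h-1}$.

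Let $A_{h-1}=A_h\cup\{\kappa\}$. Condition (a) holds by construction. Condition (b) has just been shown for $\kappa$, and it holds for the other columns because $W_{h-1}\subseteq W_h$. ∎

**Proof of Theorem 8.** Suppose that some $\tau\in T_c$ is unexposed in $[0,L]$. Then the rows of $o$ and $o_\tau$ are quiet extensions of $\emptyset$, and persistence contradicts (R1). So $[0,L]$ $K_c$-covers $T_c$. Every hole of $H_c$ is the row of a point, and is therefore $1$-heavy in $[0,L]$.

Applying Lemma 17 for $i=c,\dots,1$ gives an interval in which $\{a_0\}$ is $(c+1)$-heavy. At any time of this interval, $c+1$ points have pairwise distinct colours. This is impossible with $c$ colours. ∎

## Proof Details for Section 7

**Proof of Lemma 9.** For each point $u$ of stage at most $c$, we define a formula $\psi_u$ that holds exactly on $V_u$. Let $\psi_{a_0}=p_1$ and $\psi_{a_1}=p_2$. For the other points, let
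$$\psi_u=\bigwedge_{z<u}\neg\psi_z\ \wedge\bigwedge_{z\in\mathrm{row}(u)}\neg\Diamond_j\psi_z\ \wedge\bigwedge_{z<u,\ z\notin\mathrm{row}(u)}\Diamond_j\psi_z.$$
By induction, for $z<u$ the formula $\Diamond_j\psi_z$ holds on $V_{u'}$ exactly when $z\notin\mathrm{row}(u')$. So $\psi_u$ holds on $V_u$. It fails on $V_{u'}$ for $u'<u$ by its first conjunct, and for $u'>u$ by Lemma 6(2).

Let $\varphi_{c,j}=\bigwedge_{\tau\in T_c}\Diamond_j\psi_\tau$. This formula holds on $V_o$ and fails on each $V_{o_\tau}$. The depth of $\psi_u$ is at most the number of points before $u$, so $\varphi_{c,j}$ has depth at most $|P_c|$. ∎

We next describe how a bounded classifier behaves on the graphs $G_{c,k}$.

**Lemma 18.** *Let $k'\ge k\ge1$. The graph $G_{c,k'}$ $2$-realises $P_c$. When a $k$-bounded classifier of dimension $2$ is applied to it, the following hold:*

1. *after each layer, the vector of a node of $V_u$ depends only on $u$, and not on the node or on $k'$;*
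2. *in each layer, the readout and the non-neighbour aggregate depend neither on the node nor on $k'$;*
3. *if the classifier is $c$-narrow, then the colourings of $P_c$ obtained by numbering the vectors of each layer satisfy (R2).*

*Proof.* The graph has no loops, because $z_i\notin\mathrm{row}(z_i)$ and $x+x$ is even. Let $m=4k'$, let $v\in V_{z_i}$, and consider the neighbours of $v$ in $V_{z_{i'}}$.

* If $z_{i'}\in\mathrm{row}(z_i)$, there is exactly one.
* If $z_i\in\mathrm{row}(z_{i'})$, there are $m^{i'-i}\ge4k'$.
* Otherwise, there are $m^{i'}/2\ge2k'$.

Hence the graph $2$-realises $P_c$. In all three cases, at most half of $V_{z_{i'}}$ is adjacent to $v$, so $v$ has at least $2k'-1\ge k$ non-neighbours there.

We prove items 1 and 2 by induction on the layers. Item 1 holds for the input labels. Assume that it holds after layer $t$. Consider a vector that occurs at that time, and let $S\subseteq P_c$ be the set of points carrying it. Its $k$-capped multiplicity is $k$ in $V$, and also in $\overline N(v)$ for every node $v$. For $v\in V_u$, its $k$-capped multiplicity in $N(v)$ is
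$$\min(k,|S|)\ \text{ if }S\subseteq\mathrm{row}(u),\qquad k\ \text{ otherwise.}\tag{1}$$
These values depend only on $u$ and $S$, which proves items 1 and 2 for layer $t+1$.

For item 3, let $\mathrm{row}(u)$ be a quiet extension of $Q$ in $\{t\}$, and let $S$ be a colour class at time $t$. We claim that $S\subseteq\mathrm{row}(u)$ if and only if $S\subseteq Q$. One direction is clear. For the other, suppose that $S\subseteq\mathrm{row}(u)$ and $S\not\subseteq Q$, and choose $z\in S\setminus Q$ of the largest stage. The stage of $z$ is at least that of every point of $Q$, so it is the largest stage in $S$. All points of $S$ after $z$ therefore have the same stage as $z$. By Lemma 6(1), there are at most two of them. So $z$ is exposed at time $t$, contradicting quietness.

By the claim, the values in (1) are determined by $Q$. Two points of the same colour whose rows are quiet extensions of $Q$ thus supply the same arguments to the combination function. This is (R2). ∎

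**Proof of Theorem 10.** Let $\mathcal N$ be $c$-narrow and $k$-bounded, with $L$ layers, and suppose that it agrees with $\varphi_{c,2}$ on $G_{c,k}$. By Lemma 18, it yields colourings $g_0,\dots,g_L$ satisfying (R2). The nodes of $V_o$ and $V_{o_\tau}$ have the same label. By Lemma 9 they are classified differently, so their final vectors differ. Hence (R1) holds, contradicting Theorem 8. ∎

**Proof of Corollary 11.** Suppose that every bounded $(w+1)$-bit AC classifier of dimension $2$ is equivalent to a bounded $w$-bit classifier of some architecture. Let $c=2^{w+2}$. Call a classifier *easy* if some bounded $w$-bit AC classifier agrees with it on $G_{c,k}$ for all sufficiently large $k$.

Every bounded $w$-bit ACR or AC+ classifier of dimension $2$ is easy: by Lemma 18(2), its additional aggregates are constants on these graphs, and we can build them into the combination functions. By our supposition, every bounded $(w+1)$-bit AC classifier of dimension $2$ is then easy too.

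We show by induction that every $\mathcal{GML}$ formula over $p_1,p_2$ is easy.

* Propositions are read from the input label. Negation only changes the final classification function.
* For $\varphi\wedge\psi$, run the $w$-bit AC classifier for $\varphi$ and save its verdict in bit $w+1$. Then run the classifier for $\psi$ from the input labels, leaving that bit unchanged, and accept if both verdicts are positive.
* For $\Diamond_j\varphi$, run the classifier for $\varphi$. Add one $j$-bounded layer that records in bit $w+1$ whether at least $j$ neighbours were accepted.

In the last two cases we obtain a bounded $(w+1)$-bit AC classifier that agrees with the formula on $G_{c,k}$ for all large $k$. This classifier is easy, and hence so is the formula.

In particular, $\varphi_{c,2}$ is easy. A bounded $w$-bit classifier of dimension $2$ is $c$-narrow, and it is $k$-bounded for all large $k$. This contradicts Theorem 10. ∎

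**Proof of Corollary 12.** The upper bound is Theorem 4. By Lemmas 6(3) and 9, there is a constant $\alpha$ such that $\varphi_{c,2}$ has depth at most $2^{2^{\alpha c}}$. It is computed by a $2$-bounded AC classifier with at most that many layers, in which layer $t$ evaluates all subformulas of depth at most $t$. For large $L$, take $c=\lfloor(\log_2\log_2L)/\alpha\rfloor$. Theorem 10 then gives $2^{w(L)+2}>c$. ∎

## Proof Details for Section 8

We use the partition form of the theorem of Graham and Rothschild (1971), also called the dual Ramsey theorem. A *coarsening* of a partition is obtained by merging blocks.

> For all positive integers $j\le n$ and $r$, there is an $M$ with the following property. For every map from the $j$-block partitions of an $M$-element set to an $r$-element set, there is an $n$-block partition such that the map is constant on its $j$-block coarsenings.

Applying this once for each $j\le c+1$, each time to the set of blocks of the previous partition, gives the following form.

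> (GR) For all $n\ge c+1$ and $r$, there is an $M$ with the following property. For every map $\chi$ with at most $r$ values on the partitions of $\{1,\dots,M\}$ into at most $c+1$ blocks, there is an $n$-block partition such that, on its coarsenings with at most $c+1$ blocks, $\chi$ depends only on the number of blocks.

We always list the blocks of a partition in increasing order of their least elements.

**Proof of Theorem 13.** Suppose that $\mathcal N$ is $c$-narrow, has $L$ layers, and is equivalent to $\varphi_{c,1}$. Write $[j]=\{1,\dots,j\}$, and number the vectors of each $\mathsf{sp}(\mathcal N,t)$ by colours in $[c]$.

For $0\le j\le c$, a *$j$-table* assigns a colour to each triple $(t,\beta,\iota)$, where $0\le t<L$, $\beta\in[c]$, and $\iota\colon[j]\to[c]$ is injective. Let $r$ be the total number of tables, which depends only on $c$ and $L$. Take $M$ from (GR) for this $r$ and $n=|P_c|+1$.

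*The graph.* For $\omega\colon P_c\to[M]$, let $G_\omega$ have the nodes $(u,x,\varepsilon)$ with $u\in P_c$, $x\in[\omega(u)]$, and $\varepsilon\in\{0,1\}$. There is an edge from $(u,x,\varepsilon)$ to $(z,x',1-\varepsilon)$ whenever $z\notin\mathrm{row}(u)$. Let $G$ be the disjoint union of all graphs $G_\omega$. Let $V_u$ consist of its nodes with first component $u$, and label them as in Section 7. Then $G$ $1$-realises $P_c$.

Apply $\mathcal N$ to $G$. After each layer, the multiset of all vectors in $G$ is fixed. It determines the readout. Together with a node's own vector and the multiset of its neighbours, it also determines the multiset of its non-neighbours. So there are functions $F_t\colon[c]\times\mathbb N^c\to[c]$ with the following property. If a node of $G$ has colour $\beta$ after layer $t$, and $\mathbf y$ counts its neighbours of each colour, then its next colour is $F_t(\beta,\mathbf y)$. We define $F_t$ arbitrarily on arguments that do not occur.

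*Choosing a component.* To a partition $D_0,\dots,D_j$ of $[M]$ with $j\le c$, assign the $j$-table
$$(t,\beta,\iota)\ \mapsto\ F_t\Big(\beta,\ \sum_{i=1}^{j}|D_i|\,\mathbf e_{\iota(i)}\Big),$$
where $\mathbf e_1,\dots,\mathbf e_c$ are the unit vectors. Let $B_0,\dots,B_{|P_c|}$ be the partition given by (GR) for this assignment. Match $B_1,B_2,\dots$ with the points of $P_c$ in decreasing order of $<$, and let $\omega(u)$ be the size of the block matched with $u$.

By induction on the layers, nodes of the component $G_\omega$ with the same first component have the same colour. This gives colourings $g_0,\dots,g_L$ of $P_c$. By Lemma 9, they satisfy (R1).

*What a layer can see.* Fix $t<L$. For $X\subseteq P_c$, scan the points outside $X$ in decreasing order, and let $\iota_X$ list their colours under $g_t$ in order of first occurrence. Consider a point $u$, let $\iota=\iota_{\mathrm{row}(u)}$, and let $j$ be its length. For $i\in[j]$, let $D_i$ be the union of the blocks matched with points of colour $\iota(i)$ outside $\mathrm{row}(u)$. Let $D_0$ be the union of $B_0$ and the blocks matched with points of $\mathrm{row}(u)$.

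Then $D_0,\dots,D_j$ is a coarsening of $B_0,\dots,B_{|P_c|}$, listed in order of least elements. The neighbours of a node $(u,x,\varepsilon)$ of $G_\omega$ have colour counts $\sum_{i=1}^j|D_i|\,\mathbf e_{\iota(i)}$. All coarsenings with $j+1$ blocks have the same table, so $g_{t+1}(u)$ is determined by $t$, $g_t(u)$, and $\iota_{\mathrm{row}(u)}$.

*Verifying (R2).* It remains to show that $\iota_{\mathrm{row}(u)}=\iota_Q$ whenever $\mathrm{row}(u)$ is a quiet extension of $Q$ in $\{t\}$. Let $S$ be a colour class of $g_t$. If $S\subseteq Q$, its colour occurs in neither list. Otherwise, let $z$ be the last point of $S\setminus Q$.

Suppose that $z\in\mathrm{row}(u)$. The points of $S$ after $z$ lie in $Q$, so their stage is at most that of $z$, and hence equal to it. They lie in $\mathrm{row}(u)$ together with $z$, so by Lemma 6(1) there are at most two of them. Then $z$ is exposed at time $t$, contradicting quietness.

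Thus $z$ is also the last point of $S\setminus\mathrm{row}(u)$. Each colour is first met at the same point in both scans, and the two lists coincide. So the colourings form a successful run, contradicting Theorem 8. ∎

**Proof of Corollary 14.** Suppose that, in one of the families, every $(w+1)$-bit classifier is equivalent to a $w$-bit classifier. The constructions for propositions, $\neg$, $\wedge$, and $\Diamond_1$ in the proof of Corollary 11 work for every architecture and add only set-based layers, so they stay within the family. By induction, every $\mathcal{ML}$ formula over $p_1,p_2$ is then equivalent to a $w$-bit classifier. This contradicts Theorem 13 for $c=2^{w+2}$. ∎
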